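# THE ARITHMETIC OF FUSION COST: FINITE-BIT EXPONENTS FOR REDUNDANT GAUSSIAN MODALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

When Gaussian modalities with nonsingular joint covariance are quantized separately, the number of transmitted bits per bit of prediction accuracy is an integer: the dimension of an exact separate factorization. We ask what determines this exponent when the modalities are redundant. The answer depends on arithmetic. For modalities and responses of any dimension, every nuisance covariance, and almost every loading matrix, the exponent is a convex envelope of generalized support weights. It can lie strictly between the cut-set bound and the cost of the best linear encoding. For scalar modalities and a scalar response, we characterize exactly which laws attain this value, by linear independence over a subfield of the reals. The converse holds for all Borel encoders. For example, predicting $f(\alpha)$ from the values $f(1),\dots,f(M)$ of a Gaussian polynomial of degree below $n$ has exponent $M/(M-n+1)$ if and only if $[\mathbb Q(\alpha):\mathbb Q]\ge M-n+1$. For sensors sharing one nuisance variable, we determine the excess exponent of every law up to constant factors. It is of order $1/\log(2R)$, where $R$ is the least height of an integer relation among the sensors.

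## 1 Introduction

Sensing systems often overlap. Several instruments may see the same disturbance, or a smooth field may be sampled at more sites than it has degrees of freedom. The joint covariance is then singular, and the Bayes predictor can be assembled from the modalities in many ways.

Anonymous (2027, Theorems 9 and 12) treats Gaussian modalities without such redundancy. If the Bayes predictor is $\sum_mK_mX_m$, separate encoders with $B$ bits in total have optimal excess risk of order $2^{-2B/d}$, where $d=\sum_m\operatorname{rank}K_m$. The same integer is the least dimension of an exact continuous separate factorization. With redundant modalities, one might expect the best code to select the cheapest factorization and quantize it.

Three sensors show that this is false. Let $Y,\zeta$ be independent standard Gaussians, let $0<t<1$, and put

$$X_1=\zeta,\qquad X_2=\zeta+Y,\qquad X_3=\zeta+tY.$$

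The exact factorization dimension of $Y$ is two for every $t$. We prove that the exponent is $3/2$ for every irrational $t$, and $3/2+\Theta(1/\log v)$ when $t=u/v$ in lowest terms. These laws have the same ranks, so no rank formula describes the exponent.

We give three results. **First**, we determine the exponent for vector modalities under an algebraic condition that holds for almost every loading (Theorem 1). **Second**, for scalar modalities and response, we give a necessary and sufficient condition for attaining that value (Theorem 3). **Third**, in the common-nuisance model, we find the order of the loss when the condition fails (Theorem 5).

## 2 Relation to Existing Theory

Modular codes for distributed linear computation go back to Körner & Marton (1979). Gaussian versions were developed by Krithivasan & Pradhan (2009) and Ordentlich & Erez (2017). Maddah-Ali & Tse (2010) characterize, within a bounded gap, the rate region of a singular Gaussian triple whose third member is the target. Our results concern arbitrary patterns of redundancy and the dependence of the leading term on the coefficients.

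The closest discrete problem is the repair of an erased code symbol. The ratio $M/(M-n+1)$ is the cut-set bound of Dimakis et al. (2010). Tamo et al. (2017) attain it for Reed–Solomon codes using evaluation points of suitable algebraic degree, within the linear framework of Guruswami & Wootters (2017). Corollary 4 shows that over the reals such a degree condition is also necessary, even for nonlinear encoders. Con & Tamo (2022) approach the cut-set bound over prime fields with partitions into arithmetic progressions, a direct antecedent of our encoders. Their converse improves that bound by an additive term, whereas ours change the leading coefficient.

The monomial sets in our upper bound come from interference alignment (Cadambe & Jafar, 2008; Motahari et al., 2014). For interference channels, Etkin & Ordentlich (2009) discovered a discontinuity at rational gains. Wu et al. (2015) treated it with entropy inequalities for dilates, related to those of Bukh (2008), and Stotz & Bölcskei (2016) gave algebraic sufficient conditions for full degrees of freedom. In those problems independent inputs are designed. Here the inputs are fixed and dependent, and additive structure must be extracted from arbitrary quantizer cells.

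We use the entropy calculus of Kontoyiannis & Madiman (2014), and the sum–product principle that multipliers nearly preserving an approximate group behave like a field (Bourgain et al., 2004). The vector converse rests on Lieb (1990), with subspace conditions of the kind in Bennett et al. (2008) and Maldague (2019). Our weights are those of Wei (1991), in a block form analogous to that of Martínez-Peñas (2019).

## 3 Bit Exponents and Cancellation Weights

Let $X=(X_1,\dots,X_M)\in\mathbb R^p$ be centered Gaussian, with $X_m\in\mathbb R^{p_m}$. Excess risk for a jointly Gaussian response is the mean squared error in recovering the Bayes predictor. Whitening that predictor on its support changes risks only by constant factors. We therefore take the target $Y$ to be standard Gaussian in $\mathbb R^q$, $q\ge1$, and linear in $X$. Regression gives

$$X=CY+Z,\qquad \mathcal N=\ker\operatorname{Cov}(Z),\qquad k=\dim\mathcal N,$$

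where the nuisance $Z$ is independent of $Y$. The space $\mathcal N$ consists of the combinations that cancel the nuisance, and $C^\top\mathcal N=\mathbb R^q$. The covariance of $X$ is nonsingular exactly when $k=q$.

A separate code consists of Borel messages $W_m=e_m(X_m)\in[2^{b_m}]$ and a decoder $\widehat Y(W)$, where $W=(W_1,\dots,W_M)$. Let $B(\ell)$ be the least $\sum_mb_m$ for which $\mathbb E\|Y-\widehat Y\|^2\le4^{-\ell}$, and put

$$\underline d=\liminf_{\ell\to\infty}B(\ell)/\ell,\qquad \overline d=\limsup_{\ell\to\infty}B(\ell)/\ell .$$

If both equal $d$, the optimal excess risk with $B$ bits is $2^{-(2+o(1))B/d}$. Logarithms are binary unless written $\ln$, and $P_V$ denotes orthogonal projection onto $V$.

Let $\pi_m$ project onto block $m$. For subspaces $D\le\mathcal N$, define

$$w(D)=\sum_m\dim\pi_mD,\qquad w_j=\min_{\dim D=j}w(D).$$

Separate linear encoders recover $Y$ exactly when their rows span a space containing some $D\le\mathcal N$ with $C^\top D=\mathbb R^q$. Their least total dimension is thus $w_q$ for almost every $C$.

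Consider the largest convex function on $[0,k]$ lying below the points $(j,w_j)$. Let $\omega$ be its value at $q$ and $\gamma$ its left slope there. Since $w_0=0$ and $w_j\ge j$, we have $\gamma\ge1$. By convexity,

$$w(D)\ge\omega+\gamma(\dim D-q)\qquad(D\le\mathcal N).\tag{1}$$

A *supporting pair* consists of subspaces $D_0,D_1$ attaining equality in (1), with $\dim D_0<q\le\dim D_1$. One always exists. For $q=1$, we have $D_0=0$ and $\omega=\min_{D\ne0}w(D)/\dim D$.

Call $C$ *nonresonant* if there are a supporting pair and a subfield $L\subseteq\mathbb R$ such that, for $i=0,1$:

- $D_i$ has a basis in $L^p$;
- $C^\top$ maps every linearly independent family of at most $q$ vectors in $D_i\cap L^p$ to a family independent over $\mathbb R$.

For fixed $\mathcal N$ we can take $L$ countable, so almost every $C$ is nonresonant.

## 4 Vector Modalities and a Convex Envelope

**Theorem 1 (Envelope formula).** *If $C^\top$ is injective on $D_0$ for some supporting pair, then $B(\ell)\ge\omega\ell-O(1)$. This applies to every law with $q=1$. If $C$ is nonresonant, then*

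$$\underline d=\overline d=\omega .$$

*Proof sketch.* Inequality (1) supplies the subspace conditions for a Brascamp–Lieb inequality on a thin slab around $\{Y=\widehat y\}$. That inequality bounds the probability that a given message tuple occurs and is decoded accurately. Summing over tuples gives the lower bound. For the upper bound, the modalities send coarsely quantized fractional parts of linear measurements. A subspace $D$ converts $w(D)$ such phases into $\dim D$ phases of $Y$. Arithmetic independence makes all of them informative, even when $\dim D>q$. Appendices A and B give the proofs. □

For nonsingular covariance, $\mathcal N$ is the row space of the regression matrix and $C$ is nonresonant with $L=\mathbb R$. Then $\omega=w(\mathcal N)=\sum_m\operatorname{rank}K_m$, which recovers the known exponent.

For $q=1$, the cut-set bound requires $\ell-O(1)$ bits from each set of modalities whose complement does not determine $Y$. With vector modalities it can be too small even for generic loadings.

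**Example 2.** Let $q=1$, $M=4$, and $Z_m=(\zeta_i)_{i\ne m}$ for independent standard Gaussians $\zeta_1,\dots,\zeta_4$. For almost every $C$, any two modalities determine $Y$ and no single one does. The cut-set bound is $4/3$, and $w_1=2$. The true exponent is $3/2$.

Indeed, identify block $m$ with the $m$th coordinate hyperplane of $\mathbb R^4$. For $D\le\mathcal N$, put $E=\sum_m\pi_mD\le\mathbb R^4$, so that $\dim D\le w(D)-\dim E$. At least $\dim E$ coordinates are nonzero on $E$, which gives $w(D)\le3\dim E$. Hence $w(D)\ge\frac32\dim D$. The relations among the three copies of $\zeta_1$ attain equality.

## 5 An Arithmetic Criterion for Every Scalar Law

Assume $q=p_1=\dots=p_M=1$ and that no modality is almost surely zero. Let $\mathcal N_J$ consist of the vectors of $\mathcal N$ supported in $J\subseteq[M]$, and let $k(J)=\dim\mathcal N_J$. Then

$$\omega=\min_{k(J)>0}|J|/k(J).$$

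Call a minimizing set *tight*. Multiplying modalities by nonzero constants changes neither the tight sets nor $B(\ell)$.

**Theorem 3 (Exact criterion).** *Every such law satisfies $\underline d\ge\omega$, and the following are equivalent:*

1. *$\underline d=\omega$.*
2. *$\overline d=\omega$.*
3. *There are a tight set $J$, a subfield $L\subseteq\mathbb R$, and a rescaling of the modalities after which $\mathcal N_J$ has a basis in $L^M$ and the random variables $(X_m)_{m\in J}$ are linearly independent over $L$.*

Condition 3 says that the relations among the nuisances are defined over $L$, while no relation among the observations is.

*Proof sketch.* Sufficiency follows from Theorem 1. Conversely, an optimal rate vector is constant and positive on a minimal tight set. On that set, optimality forces the rescaled quantizer cells to behave, in entropy, like cosets of one group. The real multipliers that nearly preserve this group form a field containing the coefficients of the nuisance relations. A relation among the observations over that field would make one message nearly determined by the others. An optimal code has no bits to spare for such a message. Appendix C gives the proof. □

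The criterion shows that the bit cost can detect algebraic degree.

**Corollary 4 (Polynomial fields).** *Let $2\le n\le M$, and let $f$ be a polynomial of degree below $n$ with a nondegenerate centered Gaussian coefficient vector. Let $X_m=f(m)$ and $Y=f(\alpha)$, where $\alpha\in\mathbb R\setminus[M]$. Put $k=M-n+1$. If $[\mathbb Q(\alpha):\mathbb Q]\ge k$, then $\underline d=\overline d=M/k$. Otherwise $\underline d>M/k$.*

*Proof.* Write $f(x)=Y+(x-\alpha)g(x)$ and rescale $X_m$ to $g(m)+Y/(m-\alpha)$. Let $\Pi(x)=\prod_m(x-m)$. Lagrange interpolation gives

$$\mathcal N=\{u_P=(P(m)/\Pi'(m))_m:\deg P<k\},\qquad u_P^\top X=-\frac{P(\alpha)}{\Pi(\alpha)}\,Y .$$

Here $k(J)=\max\{|J|-n+1,0\}$, so only $[M]$ is tight. The space $\mathcal N$ is defined over $\mathbb Q$. The rescaled observations are independent over $\mathbb Q$ exactly when no nonzero rational $P$ of degree below $k$ vanishes at $\alpha$.

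Other scalings and fields do not help. Any two coordinates lie in the support of a vector of $\mathcal N$ with exactly $n$ nonzero entries, and its support determines that vector up to scale. If a further rescaling makes $\mathcal N$ defined over $L$, the ratios of the scale factors therefore lie in $L$. Independence over $L$ then implies the preceding independence over $\mathbb Q$. Apply Theorem 3. □

## 6 The Cost of an Integer Relation

Let $X_m=\zeta+c_mY$, where $\zeta,Y$ are independent standard Gaussians and $c\in\mathbb R^M$ is not constant. Here $\omega=M/(M-1)$. Define

$$R(c)=\min\Big\{\|t\|_\infty:\ t\in\mathbb Z^M\setminus\{0\},\ \sum_mt_m=\sum_mt_mc_m=0\Big\},$$

with $R(c)=\infty$ if there is no such relation.

**Theorem 5 (Matching bounds on the arithmetic penalty).** *For each $M\ge3$, there are constants $0<a_M\le a'_M<\infty$ such that every nonconstant $c$ satisfies*

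$$\frac{M}{M-1}+\frac{a_M}{\log(2R(c))}\ \le\ \underline d\ \le\ \overline d\ \le\ \frac{M}{M-1}+\frac{a'_M}{\log(2R(c))}.$$

*Proof sketch.* Phases quantized to about $R(c)/M$ levels do not detect the relation. Each carries $\log R(c)-O(1)$ useful bits with bounded overhead. Conversely, an integer of size $R(c)$ is built by $O(\log(2R(c)))$ doublings and additions. In the entropy argument, each operation costs a bounded multiple of the code's excess rate. Appendices B.3 and C.4 give the details. □

For $c=(0,1,u/v)$ with $0<u<v$ coprime, $R(c)=v$. This gives the example in the introduction.

## 7 Discussion and Conclusion

Redundancy separates the bit cost of fusion from exact factorization dimension. The generic cost is a convex envelope of the linear costs. For scalar laws, departures from it are characterized by arithmetic relations among the observations.

We have not determined the exact exponent at those exceptional laws, or shown that its lower and upper limits agree there. Necessity is proved only for scalar modalities and a scalar response. The upper bounds have an $o(\ell)$ remainder and make no claim about decoding complexity.

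## A Proof of the Envelope Lower Bound

If $\gamma=1$, then $\omega=q$. The bound follows because $2^{B(\ell)}$ balls of radius $2^{1-\ell}$ must contain $Y$ with probability at least $3/4$. Assume $\gamma>1$, and put $\lambda=1-1/\gamma$ and $\kappa=\omega/\gamma$.

Write $X=AS$, with $S=(Y,S')$ standard Gaussian in $\mathbb R^n$. Let $V_0=\mathbb R^q\times\{0\}$, and let $V_m$ be the image of block $m$ under $A^\top$. Then $X_m$ is a function of $P_{V_m}S$, and

$$\mathcal N=\{u:A^\top u\in V_0\},\qquad \ker A^\top=\mathcal N\cap\ker C^\top .$$

### A.1 A subspace inequality

We claim that every $F\le\mathbb R^n$ satisfies

$$\lambda\sum_{m=1}^M\dim(F\cap V_m)\le\dim F-\kappa\,\mathbf 1\{V_0\subseteq F\}.\tag{2}$$

Let $s=\sum_m\dim(F\cap V_m)$. Lift each $F\cap V_m$ to a subspace of block $m$ of the same dimension, and let $U$ be the direct sum of the lifts. Then $\dim U=s$, $A^\top U\subseteq F$, and $w(D)\le s$ for $D\le U\cap\mathcal N$.

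The space $D=U\cap\ker A^\top$ has dimension at least $s-\dim F$. It meets $D_0$ trivially by hypothesis. Subadditivity of $w$ and (1) give

$$s\ge w(D)\ge w(D+D_0)-w(D_0)\ge\gamma(s-\dim F).$$

If $V_0\subseteq F$, the space $U\cap\mathcal N$ has dimension at least $s-\dim F+q$. Then (1) gives $s\ge\omega+\gamma(s-\dim F)$. Rearranging proves (2).

There is also a robust form. For some $\delta\in(0,1)$, any subspaces $U_m\le V_m$ with $\|P_{U_m}P_{F^\perp}\|\le\delta$ satisfy $\lambda\sum_m\dim U_m\le\dim F$. The right side improves to $\dim F-\kappa$ if also $\|P_{V_0}P_{F^\perp}\|\le\delta$. Otherwise, counterexamples with $\delta\to0$ would have a subsequence of constant dimensions converging in the Grassmannians, contradicting (2).

### A.2 A slab inequality

Omit modalities with $V_m=0$. We use Lieb (1990, Theorem 6.2) in the following form. For $G\succ0$ and $0<\lambda\le1$, the best constant in

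$$\int_{\mathbb R^n}e^{-\pi\langle Gx,x\rangle}\prod_mf_m(P_{V_m}x)^\lambda\,dx\le\mathrm{BL}\prod_m\Big(\int_{V_m}f_m\Big)^\lambda,\qquad f_m\ge0,\tag{3}$$

is the supremum over centered Gaussian inputs. Explicitly,

$$\mathrm{BL}^2=\sup_{(G_m)}\frac{\prod_m(\det G_m)^\lambda}{\det T},\qquad T=G+\lambda\sum_mP_{V_m}G_mP_{V_m},$$

where $G_m$ is positive definite on $V_m$.

Take $G=I+4^\ell P_{V_0}$ and fix $(G_m)$. For $t\ge1$, let $F_t$ be the spectral subspace of $T$ for eigenvalues above $\delta^2t$. Let $U_{m,t}$ be that of $\lambda G_m$ for eigenvalues above $t$. For a unit vector $x\perp F_t$,

$$t\|P_{U_{m,t}}x\|^2\le\langle Tx,x\rangle\le\delta^2t.$$

If $t\le4^\ell$, the same holds with $V_0$ in place of $U_{m,t}$. The robust form of (2) gives

$$\lambda\sum_m\dim U_{m,t}\le\dim F_t-\kappa\,\mathbf 1\{t\le4^\ell\}.$$

Integrate against $dt/t$ on $[1,\infty)$. Since $T\succeq I$,

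$$\lambda\sum_m\ln\det(\lambda G_m)\le\ln\det(T/\delta^2)-\kappa\ln4^\ell .$$

Hence $\mathrm{BL}=O(2^{-\kappa\ell})$.

### A.3 Summation over messages

Fix $r$ with $\Pr(\|S\|>r)\le1/4$. For a code with error at most $4^{-\ell}$, the event

$$\mathcal G=\{\|S\|\le r,\ \|Y-\widehat Y\|\le2^{1-\ell}\}$$

has probability at least $1/2$. Let $E_{mj}$ be the part of the radius-$r$ ball in $V_m$ on which encoder $m$ sends $j$.

For a tuple $(j_m)$ with output $\widehat y$, apply (3) to the indicators of $E_{mj_m}$, after translating the origin to $(\widehat y,0)$. On the corresponding part of $\mathcal G$, the quadratic form is at most $r^2+8$. The density of $S$ is bounded, so summation and concavity yield

$$\tfrac12\le O(2^{-\kappa\ell})\prod_m\sum_j|E_{mj}|^\lambda\le O(2^{-\kappa\ell})\,2^{(1-\lambda)\sum_mb_m}.$$

Since $\kappa/(1-\lambda)=\omega$, the lower bound follows. Nonresonance implies injectivity on $D_0$, so the bound covers that case. □

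## B Proofs of the Upper Bounds

### B.1 One round of phase measurements

Let $D_0,D_1,L$ witness nonresonance, and fix $\eta>0$. For each $D\in\{D_0,D_1\}$, choose a basis $u_1,\dots,u_j\in L^p$. Among the block components of these vectors, choose a basis $f_1,\dots,f_{w(D)}$ of $\bigoplus_m\pi_mD$. Each $u_a$ is a combination of the $f_b$ with coefficients in $L$.

Let $\Gamma_s\subseteq L$ be the additive group generated by monomials of degree at most $s$ in all these coefficients, for both subspaces. It is free abelian, and its rank grows at most polynomially in $s$. We can therefore fix $s$ such that the ranks $\tau,\tau'$ of $\Gamma_s,\Gamma_{s+1}$ satisfy $\tau'\le(1+\eta)\tau$. Choose respective $\mathbb Z$-bases $(\alpha_r)$ and $(\alpha'_{r'})$. Every $\alpha_ru_a$ is an integer combination of the $\alpha'_{r'}f_b$. Let the integer $K_0$ bound the sum of absolute coefficients in each such combination.

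Fix a large integer $N$. A *round of type $D$* uses a frequency $\theta\in[0,2^\ell]$. For each $(r',b)$, the modality containing $f_b$ reports which of $4K_0N$ equal arcs contains

$$\theta\alpha'_{r'}\langle f_b,X\rangle\bmod1.$$

The round costs at most $w(D)\tau'\lceil\log(4K_0N)\rceil$ bits.

Suppose two points in the support of $X$, with targets $y,y'$, give the same reports. Since $u_a$ cancels the nuisance, each $\theta\alpha_r\langle C^\top u_a,y-y'\rangle$ is within $1/(4N)$ of an integer. Let $z$ be a nearest point to $y-y'$ in the grid $\varepsilon_02^{-\ell}\mathbb Z^q$. For a small $\varepsilon_0>0$ independent of $\ell$,

$$\operatorname{dist}\big(\theta\alpha_r\langle C^\top u_a,z\rangle,\mathbb Z\big)\le\frac1{2N}\quad\text{for all }r,a.\tag{4}$$

We say that a grid point satisfying (4) *passes* the round.

### B.2 Choosing the frequencies

For $\mathbf n\in\mathbb Z^{\tau j}$ with $\|\mathbf n\|_\infty<N$, put $v_{\mathbf n}=\sum_{r,a}n_{ra}\alpha_ru_a\in D\cap L^p$. This map is injective. Given $z$, call $\mathbf n$ *resonant* if

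$$|\langle C^\top v_{\mathbf n},z\rangle|\le N^{\tau k}2^{-\ell}.$$

Let $\Xi(z)$ be the real span of the resonant vectors $C^\top v_{\mathbf n}$ from both round types, and let $e=\dim\Xi(z)$. These vectors belong to a fixed finite set, so $\|P_{\Xi(z)}z\|=O(2^{-\ell})$. Thus $e=q$ implies $\|z\|=O(2^{-\ell})$. For each $e<q$, there are $O((\ell2^\ell)^{q-e})$ grid points with that value of $e$ and $\|z\|\le3\ell$.

Suppose $e<q$. By nonresonance, the resonant $v_{\mathbf n}$ of one type span an $L$-space of dimension at most $e$. Some set of at most $e$ coordinates in the basis $(u_a)$ determines the vectors of this space. Hence at most $(2N)^{\tau e}$ indices of that type are resonant.

The normalized Fejér kernel

$$\sum_{|n|<N}\frac1N\Big(1-\frac{|n|}{N}\Big)\exp(2\pi\mathrm i nx)$$

is nonnegative and exceeds $1/3$ within distance $1/(2N)$ of the integers. Its coefficients sum to one and are at most $1/N$. Take the product of these kernels over the $\tau j$ phases in (4), and average over uniform $\theta\in[0,2^\ell]$. Each nonresonant exponential has mean of modulus at most $N^{-\tau k}$. Therefore

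$$\Pr(z\text{ passes})\le3^{\tau j}\big[(2N)^{\tau e}N^{-\tau j}+N^{-\tau k}\big]\le\big(12^kN^{e-j}\big)^\tau.\tag{5}$$

Choose $t_0,t_1\ge0$ with $t_0+t_1=1$ and $\sum_it_i\dim D_i=q$. Equality in (1) gives $\sum_it_iw(D_i)=\omega$. Use

$$\big\lceil t_i(1+\eta)\ell/(\tau\log N)\big\rceil$$

rounds of type $D_i$, with independent frequencies. Take $N$ so large that

$$(1+\eta)k\log12\le\tfrac\eta2\log N,\qquad\lceil\log(4K_0N)\rceil\le(1+\eta)\log N.$$

By (5), a point with $e<q$ passes all rounds with probability $O(2^{-(q-e+\eta/2)\ell})$. For large $\ell$, a union bound gives frequencies for which no such point with $\|z\|\le3\ell$ passes. Fix these frequencies.

Any two inputs with equal messages and target norms at most $\ell$ now have targets within $O(2^{-\ell})$. The decoder outputs a compatible target of norm at most $\ell$, or zero if none exists. Its mean squared error is at most

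$$O(4^{-\ell})+\mathbb E\big[(\|Y\|+\ell)^2;\ \|Y\|>\ell\big]=O(4^{-\ell}).$$

The code uses at most $(1+\eta)^3\omega\ell+O(1)$ bits. Shifting $\ell$ by a constant and letting $\eta\downarrow0$ completes the proof of Theorem 1. □

### B.3 The upper bound in Theorem 5

Use only $D=\mathcal N=\{u:\sum_mu_m=0\}$. Let the $f_b$ be the standard basis vectors and take $u_a=f_{a+1}-f_1$. Then $\tau=\tau'=1$ and $K_0=2$.

Take $12<N\le R(c)/M$. Every nonzero $v_{\mathbf n}$ is an integer vector of height below $R(c)$, so $c^\top v_{\mathbf n}\ne0$. When $e=0$, only $\mathbf n=0$ is therefore resonant, and the computation in (5) bounds the passing probability by $(12/N)^{M-1}$. The same union bound and decoder give

$$\overline d\le\frac{M\lceil\log(8N)\rceil}{(M-1)\log(N/12)}.$$

For finite $R(c)\ge24M$, take $N=\lfloor R(c)/M\rfloor$. For $R(c)=\infty$, let $N\to\infty$. In the remaining cases, quantizing two modalities with distinct coefficients gives $\overline d\le2$, which suffices. □

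## C Proofs of the Arithmetic Lower Bounds

### C.1 Entropy calculus

Write $\mathrm H$ for discrete entropy and $h$ for differential entropy. The variables whose differential entropies we use have finite variance and bounded density, so these entropies are finite. We need

$$h(Q+P+P')+h(Q)\le h(Q+P)+h(Q+P'),\tag{6}$$

$$h(P-P')+h(Q)\le h(P-Q)+h(Q-P').\tag{7}$$

Inequality (6) holds for independent variables by data processing. Inequality (7) requires only that $Q$ be independent of $(P,P')$. Indeed, its right side is at least $h(P-Q,Q-P')=h(P-P',Q-P')\ge h(P-P')+h(Q)$.

The Ruzsa distance, computed with independent copies, is

$$\rho(P;Q)=h(P-Q)-\tfrac12h(P)-\tfrac12h(Q).$$

It is symmetric, is invariant under common nonzero scaling, and satisfies the triangle inequality by (7). Since $h(P-Q)\ge\max\{h(P),h(Q)\}$, both $|h(P)-h(Q)|$ and $h(P-Q)-h(Q)$ are at most $2\rho(P;Q)$.

For a fixed symmetric variable $U$, define

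$$\nu(P)=h(P+U^*)-h(U)\ge0,$$

where $U^*$ is a copy of $U$ independent of everything else. Then $\nu(-P)=\nu(P)$. For possibly dependent $P,P'$ and $t\ne0$,

$$\nu(P\pm P')\le\nu(P)+\nu(P')+\nu(U),\tag{8}$$

$$\nu(tP)\le\nu(P)+\nu(tU),\qquad\nu(U/t)=\nu(tU)-\log|t|.\tag{9}$$

For (8), apply (7) to $P+U^*$ and $\mp P'$, with another copy $U^{**}$ as $Q$. Then use (6) to bound $h(P+U^*-U^{**})$ by $h(U)+\nu(P)+\nu(U)$. For the first part of (9), apply (7) to $tP$ and $-U^*$, with $Q=tU^{**}$. The second part is the scaling rule for entropy.

For finite-valued $T$, put $\nu(P\mid T)=h(P+U^*\mid T)-h(U)$. Further conditioning cannot increase it, and the inequalities in (8)–(9) hold conditionally.

### C.2 A relation makes one message redundant

Assume the setting of Section 5. Fix a sequence of codes with $\ell\to\infty$, error at most $4^{-\ell}$, and $b_m/\ell\to\beta_m<\infty$. Write $\beta(I)=\sum_{m\in I}\beta_m$.

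Call $I\subseteq[M]$ an *information set* if restriction $\mathcal N\to\mathbb R^I$ is bijective. In that case $(X_{I^c},Y)$ is nondegenerate, since no nonzero vector of $\mathcal N$ is supported in $I^c$. There are unique coefficients such that

$$X_j-\sum_{i\notin I}g_{ji}X_i=s_jY\qquad(j\in I).\tag{10}$$

The error bound gives $h(Y\mid W)\le-\ell+O(1)$. Hence

$$\mathrm H(W_I\mid X_{I^c})\ge h(Y\mid X_{I^c})-h(Y\mid W)\ge\ell-O(1),\tag{11}$$

and in particular $\beta(I)\ge1$.

**Proposition 6.** *Let $I$ be an information set and $J\subseteq[M]$, with $|J|\ge2$. Suppose $g_{ji}=0$ for $j\in I\cap J$ and $i\notin J$. Suppose the pairs in $J$ with $g_{ji}=1$ form a connected graph on $J$. Let $L$ be the field generated by the $g_{ji}$ with $j\in I\cap J$, and put*

$$\delta=\beta(I)-1+\max_J\beta_m-\min_J\beta_m.$$

*Assume $\sum_{m\in J}t_mX_m=0$ almost surely for some $t\ne0$.*

*(a) If $t\in L^J$ and $\delta=0$, then $\min_J\beta_m=0$.*

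*(b) If $t\in\mathbb Z^J$, then $\min_J\beta_m\le K_M\,\delta\log(2\|t\|_\infty)$, where $K_M$ depends only on $M$.*

*Proof.* If $s_j=0$ for some $j\in I\cap J$, then $X_{I^c}$ determines $W_j$. By (11), $\beta_j\le\delta$, and both conclusions follow. Assume from now on that all these $s_j$ are nonzero.

*Step 1: the cells are close in Ruzsa distance.* Let $A_m$ have the conditional law of $X_m$ given $W_m$. Expressions involving these laws are averaged over independently drawn cell labels. Thus

$$h(A_m)=h(X_m)-\mathrm H(W_m)\ge-\beta_m\ell-o(\ell).$$

Fix $j\in I\cap J$. Since $s_j\ne0$, the variables $(X_{I^c},X_j)$ are linear coordinates on the support of $X$. Let $\mathsf P'$ be the law making these coordinates independent with their original marginals. It is a fixed Gaussian law, absolutely continuous with respect to the original one.

The event $|Y-\widehat Y|>\ell2^{-\ell}$ has original probability at most $\ell^{-2}$. Its $\mathsf P'$-probability $\varepsilon$ therefore tends to zero. Conditioning on its indicator gives

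$$h'(Y\mid W)\le1+(1-\varepsilon)\log(2\ell2^{-\ell})+\frac\varepsilon2\log\frac{2\pi e\,\mathbb E'Y^2}{\varepsilon}=-\ell+o(\ell),$$

where primes refer to $\mathsf P'$.

Under $\mathsf P'$, the coordinates remain independent given their own messages. Adding an independent variable cannot decrease entropy. Thus, whenever $g_{ji}\ne0$, equation (10) gives

$$h(A_j-g_{ji}A_i)\le h'(s_jY\mid W_{I^c},W_j)\le-\ell+\sum_{m\in I\setminus\{j\}}b_m+o(\ell).$$

Combining this with the lower bounds on $h(A_i)$ and $h(A_j)$ yields

$$\rho(A_j;g_{ji}A_i)\le\Big(\beta(I)-1+\frac{\beta_i-\beta_j}{2}\Big)\ell+o(\ell)\le\delta\ell+o(\ell).\tag{12}$$

*Step 2: one noise fits all cells.* Any two vertices of $J$, equal or distinct, are joined by a walk of positive length at most $M$ along edges with $g_{ji}=1$. Hence $\rho(A_m;A_{m'})\le M\delta\ell+o(\ell)$ on $J$. Sum over $m$, and fix a cell of one modality $m'$ for which the sum is at most its average. This gives a single law $A_0$ and a number $\Delta=M^2\delta\ell+o(\ell)$ that bounds every $\rho(A_m;A_0)$, $m\in J$, as well as the distances in (12). The triangle inequality gives

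$$\rho(A_0;A_0)\le2\Delta,\qquad\rho(g_{ji}A_0;A_0)\le3\Delta\quad(j\in I\cap J,\ g_{ji}\ne0).$$

Let $U$ be the difference of two independent copies of $A_0$. Applying (6) with $Q=-A_0$ gives

$$\nu(P)\le h(P-A_0)-h(A_0)\le2\rho(P;A_0).$$

Inequality (6) also makes $\nu$ subadditive on independent sums. Consequently,

$$\nu(X_m\mid W_m)\le2\Delta,\qquad\nu(U)\le8\Delta,\qquad\nu(g_{ji}U)\le12\Delta.\tag{13}$$

This noise hides little of any message in $J$. Since $h(X_m+U^*)\ge h(X_m)$,

$$\begin{aligned}\mathrm H(W_m\mid X_m+U^*)&\le h(X_m+U^*\mid W_m)-h(X_m\mid W_m)\\&=\nu(X_m\mid W_m)+\rho(A_0;A_0)+h(A_0)-h(A_m)\le6\Delta.\end{aligned}\tag{14}$$

*Step 3: using the relation.* Since $X_{I^c}$ is nondegenerate, $t_j\ne0$ for some $j\in I\cap J$. Let $T=(W_m)_{m\ne j}$. From (11),

$$\ell-O(1)\le\mathrm H(W_I\mid W_{I^c})\le\sum_{m\in I\setminus\{j\}}b_m+\mathrm H(W_j\mid T).$$

Thus $\mathrm H(W_j\mid T)\ge(\beta_j-\delta)\ell-o(\ell)$.

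On the other hand, the mutual information between $W_j$ and $X_j+U^*$, given $T$, is at most $\nu(X_j\mid T)$. By (14), $\mathrm H(W_j\mid T)\le6\Delta+\nu(X_j\mid T)$. Substitute $X_j=-\sum_{m\in J\setminus\{j\}}(t_m/t_j)X_m$ and apply (8), (9), and (13). This gives

$$(\beta_j-\delta)\ell-o(\ell)\le(10M+6)\Delta+\sum_{m\in J\setminus\{j\}}\nu\big((t_m/t_j)U\big).\tag{15}$$

*Step 4: bounding the multipliers.* In case (a), $\Delta=o(\ell)$. By (8), (9), and (13), the set

$$\{x\in\mathbb R:\nu(xU)=o(\ell)\}$$

is a field containing all the generators of $L$. The right side of (15) is therefore $o(\ell)$, so $\beta_j=0$.

In case (b), (8) gives $\nu(2U)\le3\nu(U)$. By (8)–(9), passing from an integer $n$ to $2n$ or $2n+1$ increases the bound on $\nu(nU)$ by at most $5\nu(U)$. Hence $\nu(nU)\le5\nu(U)\log(2|n|)$ for $n\ne0$. For $t_m\ne0$, (9) now gives

$$\nu\big((t_m/t_j)U\big)\le\nu(t_mU)+\nu(t_jU)\le80\Delta\log(2\|t\|_\infty).$$

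Divide (15) by $\ell$ and pass to the limit. □

### C.3 Proof of Theorem 3

Theorem 1 gives $\underline d\ge\omega$, so condition 2 implies condition 1. Under condition 3, $(0,\mathcal N_J)$ is a supporting pair. For nonzero $u\in\mathcal N_J\cap L^M$, independence gives $(C^\top u)Y=u^\top X\ne0$. Thus the rescaled loading is nonresonant, and condition 2 follows.

Assume condition 1. Choose a sequence of codes with limiting rates satisfying $\sum_m\beta_m=\omega$. Order the modalities by nonincreasing $\beta_m$, and let

$$I=\{m:k([m])>k([m-1])\}.$$

This set has $k$ elements and contains the last nonzero coordinate of every nonzero vector of $\mathcal N$. It is therefore an information set. Moreover, $|I\cap[m]|=k([m])$, so

$$1\le\beta(I)=\int_0^\infty k(\{m:\beta_m>x\})\,dx\le\frac1\omega\sum_m\beta_m=1.$$

Equality forces the set on which $\beta$ is maximal to be tight. Choose an inclusion-minimal tight subset $J$, and break ties in the ordering so that $J$ comes first. If $|J|=1$, condition 3 holds with $L=\mathbb Q$, because no modality vanishes.

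Otherwise, $|I\cap J|=k(J)$ shows that the relations (10) with $j\in I\cap J$ form a basis of $\mathcal N_J$. Their nonzero coefficients $g_{ji}$ define a graph on $J$. If it were disconnected, $k(J)$ would be the sum of the values on its components. Each component would then be tight, contrary to minimality.

Rescaling $X_m$ by $a_m$ changes $g_{ji}$ to $a_jg_{ji}/a_i$. We can thus make $g_{ji}=1$ along a spanning tree. The setting of Proposition 6 now holds with $\delta=0$ and $\min_J\beta_m>0$. Part (a) excludes every nontrivial relation among $(X_m)_{m\in J}$ over its field $L$. Since $\mathcal N_J$ has a basis over $L$, condition 3 holds. □

### C.4 The lower bound in Theorem 5

For $R(c)=\infty$, use Theorem 1. Otherwise, choose limiting rates with

$$\sum_m\beta_m=\underline d=\frac M{M-1}+\xi,\qquad\xi\ge0.$$

Every set of $M-1$ modalities is an information set. Thus (11) gives the upper bound below, and the value of the sum gives the lower bound:

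$$\frac1{M-1}-(M-2)\xi\le\beta_m\le\frac1{M-1}+\xi.$$

Take $J=[M]$ and $I=[M]\setminus\{1\}$. The relations (10) are $X_j-X_1=(c_j-c_1)Y$, so the graph is a star with all coefficients one, and $\delta\le2M\xi$. Proposition 6(b), applied to a relation of height $R(c)$, gives

$$\frac1{M-1}-(M-2)\xi\le2MK_M\,\xi\log(2R(c)).$$

Since $\log(2R(c))\ge1$, it follows that $\xi\ge a_M/\log(2R(c))$ for some $a_M>0$ depending only on $M$. □
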